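# WHEN SHOULD SUPPRESSION BE SUSTAINED? SCHEDULING IN PARTIALLY OBSERVED HAWKES NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integrated probe responses and baseline rates determine the benefit of sustained gain suppression in a stable nonnegative linear Hawkes network with hidden populations. We ask whether the same average suppression does more when delivered on an open-loop schedule, and whether probes can tell. For one target $j$ that affects the burden, sustained suppression is optimal at every dose if and only if the own-site response satisfies $\operatorname{Re}R_{jj}(\mathrm i\omega)\ge1$ at all frequencies. Otherwise scheduling wins at every positive dose below a critical value and at none above it. For several targets, a matrix version of the test decides whether some sustained outcome can be reproduced with less dose at every target. We then find the exact supremum of the scheduled benefit over all networks with given integrated measurements. These measurements determine the best scheduled benefit within a factor $1.2984\ldots$ for one target and $e/(e-1)$ for arbitrarily many. Neither constant can be improved.

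## 1 INTRODUCTION

A suppressive treatment has a time course as well as a target. A device that removes half of a population's events could act at half strength continuously, or at full strength half of the time. The two choices differ in a recurrent network, because a cascade that passes the target during a pause may be caught when it returns.

PULSE (Anonymous, 2026) analyzes the first choice. Suppressing population $j$ by a constant fraction $\eta$ lowers the weighted observed event rate by

$$V_j(\eta)=\frac{\eta r_jb_j}{1+\eta(d_j-1)},\qquad b_j=c^\top Re_j,\quad d_j=R_{jj}.\tag{1}$$

Here $r$ is the baseline rate, $R$ the integrated probe response and $c$ the burden weights. Networks sharing $(R,r)$ thus share all sustained benefits, whatever their hidden structure and timing.

The denominator of (1) is a loss from repeated exposure: the target gets several chances to stop a chain of events, and only one success is needed. Under constant suppression these chances are independent. A schedule matched to the return time could make them complementary. We ask when this loss can be recovered, and how much of it. Throughout, *dose* is the time average of the suppression fraction, and schedules do not react to recorded events. There are two contributions.

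**Deciding whether a schedule helps.** Let $R(s)$ be the Laplace transform of the probe response. If $b_j>0$, sustained suppression of $j$ is optimal at every dose exactly when

$$\operatorname{Re}R_{jj}(\mathrm i\omega)\ge 1\quad\text{for all }\omega\in\mathbb R.\tag{2}$$

The comparison covers schedules of any amplitude, and the test needs only the target's own electrode. When it fails, a single critical dose separates the two regimes (Theorem 2). Theorem 1 gives the test for several targets, and Theorem 3 shows that delayed returns make it fail.

**Bounding what integrated responses leave open.** For any target set and doses, we compute the supremum of the scheduled benefit over networks sharing $(R,r)$ (Theorem 4). The best scheduled benefits of two such networks differ by a factor of at most

$$C_1=\max_{z>0}\,(1+1/z)(1-e^{-z})=1.2984\ldots\tag{3}$$

for one target, and at most $e/(e-1)$ in general. Both bounds are sharp (Theorem 5). As a result, choosing one target by (1) remains minimax optimal among rules based on $(R,r)$ when the chosen target will be scheduled optimally (Corollary 1).

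## 2 RELATED WORK

**Intervention values from probes.** The model, the identification of $R(s)$ from calibrated probes, and formula (1) come from Anonymous (2026), where gains are constant. Our backward ancestry chain rests on the cluster representation of Hawkes & Oakes (1974). It resembles the live-edge construction of Kempe et al. (2003).

**Periodic versus constant control.** The $\pi$-test of Bittanti et al. (1973) detects improvements by small periodic perturbations. Dissipativity characterizes global steady-state optimality, but through a storage function that must be found (Müller et al., 2015). Katz et al. (2023) ask how to tell whether a system gains from periodic control, and prove that the gain vanishes to first order in a bilinear class. Massas & Margaliot (2026) treat linear dynamics with a nonlinear output.

The closest global result is that constant control is optimal for the scalar bottleneck $\dot z=\sigma(t)(1-z)-\lambda z$ (Sadeghi et al., 2019; Katriel, 2020). After rescaling, this is our one-population network with an exponential kernel. With delays, periodic modulation can raise or lower a growth rate (Clairambault et al., 2009), and timing treatment to a generation interval is an old idea (Agur et al., 1988). We give an explicit, global, necessary and sufficient condition for arbitrary integrable kernels and any finite hidden network. The separation step of the proof follows the idea of the lossless S-procedure (Megretski & Treil, 1993).

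**Correlation gaps.** The factor $e/(e-1)$ between correlated and independent coverage is classical (Agrawal et al., 2012), and our general upper bound is an instance of it. Laying intervals end to end on a circle is systematic sampling (Madow, 1949). What we add is that propagation delays can realize this coupling along all ancestries at once, that timing alone can account for the whole gap, and that one target has the smaller constant (3).

## 3 MODEL AND SCHEDULED INTERVENTION

Finitely many observed populations $O$ and hidden populations $H$ have intensity

$$\lambda(t)=\mu+\int_{(-\infty,t)}\Phi(t-v)\,dN(v).$$

We assume $\mu\ge0$, integrable $\Phi\ge0$, and $\rho(K)<1$ for $K=\int\Phi$. Rows index receivers. The rates $m=(I-K)^{-1}\mu$ are assumed positive, and $r=m_O$.

Put $Q=\delta_0I+\sum_{n\ge1}\Phi^{*n}$. The observed block of $Q$ is the mean response to unit probes. Its Laplace transform is $R(s)$, and $R=R(0)$. For a set $J\subseteq O$ of $k$ targets, the *return kernel* and its Fourier transform are

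$$W=\Big(\sum_{n\ge1}\Phi^{*n}\Big)_{JJ},\qquad \widehat W(\omega)=R_{JJ}(\mathrm i\omega)-I.$$

**Assumption 1 (Open-loop schedules).** *A schedule is a measurable, strictly stationary process $\sigma(t)\in[0,1]^J$, independent of the noise driving the network. It multiplies the intensity of target $j$ at time $t$ by $1-\sigma_j(t)$. Its dose is $\mathbb E\sigma(0)$.*

Every periodic waveform is included, by shifting it uniformly over one period. Expectations are then period averages. Vectors indexed by $J$ are extended by zero when necessary.

Given $\sigma$, the mean rates solve

$$x_i(t)=(1-\sigma_i(t))\,[\mu_i+(\Phi*x)_i(t)].\tag{4}$$

Since $\rho(K)<1$, there is a unique bounded solution. For weights $c\ge0$ with $c\neq0$, the benefit is $V[\sigma]=c^\top(r-\mathbb Ex_O(0))$. We write $V(\eta)$ for the benefit of the constant schedule $\eta$, and $V^\star(\eta)$ for the supremum over schedules of dose $\eta$.

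## 4 DECIDING WHETHER SUPPRESSION SHOULD BE SUSTAINED

### 4.1 Removed events give linear coordinates

Rates depend nonlinearly on the schedule but linearly on the rate of removed events. Define the *drive* $y=(\mu+\Phi*x)_J$ and the *flux* $u_j=\sigma_jy_j$. A bar denotes a mean, and a tilde the deviation from it.

**Lemma 1 (Flux coordinates).** *Every schedule satisfies*

$$x=m-Q*u,\qquad y=r_J-W*u,\qquad V[\sigma]=\sum_{j\in J}b_j\bar u_j,\tag{5}$$

$$\bar y_j\,(\bar y_j\bar\sigma_j-\bar u_j)=\mathbb E\big[\tilde u_j\,(W*\tilde u)_j\big]+\mathbb E\big[\sigma_j\,(W*\tilde u)_j^2\big].\tag{6}$$

*Conversely, let $u$ be bounded and stationary, and put $y=r_J-W*u$. If $y>0$ and $0\le u\le y$, the schedule $\sigma_j=u_j/y_j$ has flux $u$.*

Identity (6) is exact. Its left side measures the dose spent beyond what sustained suppression needs for the same mean flux. Its last term is nonnegative, so any saving must come from the quadratic form of the return kernel.

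### 4.2 A frequency test settles global optimality

Call $\eta\in(0,1)^J$ *improvable* if some schedule gives every population the same mean rate as sustained suppression at $\eta$, with a strictly smaller dose at every target. If $V(\eta)>0$, this implies $V^\star(\eta)>V(\eta)$, and for one target the two properties are equivalent (Appendix A.3).

**Theorem 1 (Optimality of sustained suppression).** *Consider the condition*

$$\exists\ \text{diagonal }P\ge0,\ P\ne0:\qquad P\widehat W(\omega)+\widehat W(\omega)^*P\succeq0\quad\text{for all }\omega.\tag{7}$$

*(a) If (7) holds, no $\eta\in(0,1)^J$ is improvable.*

*(b) If (7) fails, every sufficiently small $\eta\in(0,1)^J$ is improvable by a periodic schedule whose flux is a constant plus at most $k$ sinusoids.*

*(c) If $\eta$ is improvable and has sustained flux $u^\eta$, then for each $0<\theta<1$ the dose with sustained flux $\theta u^\eta$ is improvable.*

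Part (a) sums (6) with the weights $P$. Part (b) separates a cone of frequency responses from the negative orthant. Part (c) rescales an improving flux and applies Jensen's inequality. Appendix B has the proofs for this section.

**Theorem 2 (Critical dose).** *Let $J=\{j\}$ and $b_j>0$. There is $\eta_c\in[0,1]$ such that $V^\star(\eta)>V(\eta)$ for $0<\eta<\eta_c$ and $V^\star(\eta)=V(\eta)$ for $\eta_c<\eta\le1$. Moreover, $\eta_c=0$ if and only if (2) holds.*

### 4.3 Delayed returns favor a schedule

**Theorem 3 (Delayed returns).** *Suppose that all kernels are bounded near zero, that $\Phi_{jj}(t)\to0$ as $t\downarrow0$ for each $j\in J$, and that no row of $R_{JJ}-I$ vanishes. Then every $\eta\in(0,1)^J$ is improvable by a periodic schedule.*

For one target, the row condition says $d_j>1$. Suppose also that $b_j>0$, kernels are bounded, and there is no instantaneous self-excitation. Then sustained suppression is suboptimal at every intermediate dose whenever the return correction in (1) is present.

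## 5 BOUNDING SCHEDULED BENEFITS FROM INTEGRATED RESPONSES

### 5.1 Ancestries give the exact upper limit

Choose $X_0=i\in O$ with probability $c_ir_i/c^\top r$, and trace its ancestors backward. From population $i$, stop with probability $\mu_i/m_i$, or move to $l$ with a lag in $dt$ with probability $\Phi_{il}(t)m_l\,dt/m_i$. Let $X_n$ be the populations visited and $T_n$ the accumulated lags, with $T_0=0$. The chain is independent of the schedule.

**Lemma 2 (Ancestry formula).** *The chain stops almost surely, and*

$$V[\sigma]=c^\top r\;\mathbb E\Big[1-\prod_n\big(1-\sigma_{X_n}(-T_n)\big)\Big].\tag{8}$$

*Its successive observed states form a Markov chain with transition matrix $\operatorname{diag}(r)^{-1}(I-R^{-1})\operatorname{diag}(r)$.*

For given weights and doses, $(R,r)$ therefore determines

$$U(\eta)=c^\top r\;\mathbb E\min\{1,S\},\qquad S=\sum_n\eta_{X_n}.$$

Let $\mathcal N(R,r)$ be the class of all networks in Section 3 with these summaries, assumed nonempty.

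**Theorem 4 (Range of scheduled benefits).** *Fix $J$ and $\eta\in[0,1]^J$.*

*(a) Every network in $\mathcal N(R,r)$ has $V(\eta)\le V^\star(\eta)\le U(\eta)$, and the supremum of $V^\star(\eta)$ over the class equals $U(\eta)$. It is approached with Gamma kernels and on/off schedules of a common period.*

*(b) If $J=\{j\}$, the infimum over the class equals $V(\eta)$, and every value strictly between $V(\eta)$ and $U(\eta)$ occurs. For $\eta>0$, write $1/\eta=M+f$ with $M$ an integer and $0\le f<1$. Then*

$$U(\eta)=\eta r_jb_j\Big[1-(1-1/d_j)^M(1-f/d_j)\Big].\tag{9}$$

The upper bound is a union bound in (8). To approach it, give every edge into $i$ a delay equal to $\eta_i$ modulo the period. Successive ancestors are then exposed during adjacent phases of the cycle, whichever route the ancestry takes. Appendix C has the proofs for this section.

### 5.2 Timing changes the optimum by a bounded factor

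**Theorem 5 (Sharp constants).** *If $V(\eta)>0$, then $U(\eta)/V(\eta)\le C_1$ for one target, and $U(\eta)/V(\eta)\le e/(e-1)$ for any target set. The same constants bound the ratio of $V^\star(\eta)$ between two networks sharing $(R,r)$. That ratio comes arbitrarily close to $C_1$ with one target, and to $e/(e-1)$ as the number of targets grows.*

Now suppose one target must be selected for a common dose $\eta>0$. The *scheduled regret* of choosing $j$ is $1-V_j^\star(\eta)/\max_lV_l^\star(\eta)$.

**Corollary 1 (Minimax target selection).** *A maximizer of (1) has scheduled regret at most $1-1/C_1=0.2298\ldots$. No rule based only on $(R,r,c,\eta)$, even a randomized one, has smaller worst-case expected regret over all networks and doses.*

## 6 EXAMPLES

The examples are analytic. Appendix D proves the two propositions.

### 6.1 Reciprocal networks

**Proposition 1.** *If $K$ is symmetric and $\Phi(t)=Kae^{-at}$ with $a>0$, then (2) holds if and only if $K_{jj}\ge\sum_iK_{ij}^2$. The sum includes hidden populations.*

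In this class, sustained suppression is optimal at all doses exactly when one-step returns weigh at least as much as two-step returns.

### 6.2 A ranking reversed by timing

Take two disconnected populations with self-weights $1/2$, rates $r=(1.1,1)$, weights $c=\mathbf 1$ and dose $1/2$. Formula (1) gives $(V_1,V_2)=(11/15,\,2/3)$ and selects the first.

Give the first population an exponential kernel. Proposition 1 gives $V_1^\star=11/15<0.734$. Give the second a delay $\tau$ uniform on 90–110 ms, and suppress it fully during alternate 100-ms intervals. Half of its ancestries have one visit and are stopped with probability $1/2$. The others are stopped within two visits with probability $1-\mathbb E|\tau-100|/200=0.975$. Hence $V_2^\star\ge0.7375$, and the second target is better.

### 6.3 Small modulations can miss the gain

**Proposition 2.** *There are a one-population network and $0<\eta_0<\eta<1$ such that no schedule of dose $\eta$ with values in $[\eta_0,1]$ beats sustained suppression, but some periodic schedule of dose $\eta$ does.*

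Local optimality at a fixed dose thus does not imply global optimality. Theorem 2 cannot be obtained by applying the $\pi$-test one dose at a time.

### 6.4 Large doses leave little to gain

For one target and $\eta\ge1/2$, put $\kappa=1-1/d_j$. Equations (1) and (9) give

$$\frac{U(\eta)}{V(\eta)}=1+\frac{(1-\eta)^2\kappa(1-\kappa)}{\eta}\le1+\frac{(1-\eta)^2}{4\eta}.$$

At the dose $\eta=0.8$ of the PULSE benchmarks, no schedule adds more than 1.25% to the benefit. The constant $C_1$ is approached at low doses with many returns.

## 7 DISCUSSION AND CONCLUSION

The time course of a probe response is irrelevant to sustained benefits, but it decides whether suppression should be sustained. For one target, the three numbers in (1) still fix both endpoints of the range of optimal scheduled benefits.

The results assume linear propagation, exactly known responses, instantaneous gain control, and a dose linear in the suppression fraction. The gain in Theorem 3 can be small and may require fast modulation. We have not found a formula for $\eta_c$ in general, the lower endpoint in Theorem 4 for several targets, or the best constant for a fixed number $k\ge2$ of targets.

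## A TWO REPRESENTATIONS OF A SCHEDULE

Iterating (4) from zero gives a solution bounded by $m$ and jointly stationary with $\sigma$. For two bounded solutions, the vector $\Delta$ of sup-norm differences satisfies $\Delta\le K\Delta$, so $\Delta=0$.

### A.1 Proof of Lemma 1

Equation (4) reads $x=\mu+\Phi*x-u$, whose bounded solution is $x=m-Q*u$. Then $y=x_J+u=r_J-W*u$. Taking means gives

$$\bar x=m-(I-K)^{-1}\bar u.$$

This proves (5). It also shows that two schedules have the same mean rates exactly when they have the same mean flux.

For (6), omit the index $j$. Since $u=\sigma y$, we have $\sigma\tilde y^2=uy-2\bar yu+\bar y^2\sigma$. Hence

$$\mathbb E[\sigma\tilde y^2]=\mathbb E[\tilde u\tilde y]-\bar y\bar u+\bar y^2\bar\sigma.$$

Substituting $\tilde y=-W*\tilde u$ gives (6).

For the converse, $x=m-Q*u$ satisfies $x=\mu+\Phi*x-u$ and $(\mu+\Phi*x)_J=y$. It therefore solves (4) with $\sigma_j=u_j/y_j$. ∎

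### A.2 Proof of Lemma 2

The step probabilities sum to one because $m=\mu+Km$. The transition matrix $\operatorname{diag}(m)^{-1}K\operatorname{diag}(m)$ has spectral radius below one, so the chain stops. By conditioning on the first step,

$$m_i\,\mathbb E\Big[\prod_n\big(1-\sigma_{X_n}(t-T_n)\big)\,\Big|\,X_0=i,\ \sigma\Big]$$

is a bounded solution of (4). It thus equals $x_i(t)$, which gives (8).

For observed $i$ and $l$, the expected number of visits to $l$ from $i$ is $R_{il}r_l/r_i$. This is the Green matrix of the chain of observed states, and inverting it gives the stated transition matrix. ∎

We use three consequences.

1. For sustained $\eta\in(0,1)^J$, every survival product is positive. So $x>0$, and the flux and drive satisfy $0<u_j^\eta=\eta_jy_j^\eta<y_j^\eta$.
2. Let $L$ count the visits to $j$. Given $L\ge1$, it is geometric with mean $d_j$. Since $c^\top r\,\mathbb EL=r_jb_j$, we get $c^\top r\,\mathbb P(L\ge1)=r_jb_j/d_j$.
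3. The observed chain is substochastic and transient. Hence $K_{\rm eff}=I-R^{-1}$ is nonnegative and subcritical, and $\beta=R^{-1}r\ge0$. The fully observed network with parameters $(\beta,K_{\rm eff})$ belongs to $\mathcal N(R,r)$ for any delay densities.

### A.3 Saved dose and increased benefit

Let $\eta\in(0,1)^J$ and $V(\eta)>0$. Suppose $\sigma$ shows that $\eta$ is improvable. Choose $\theta_j\in(0,1)$ so that $\sigma_j'=\sigma_j+\theta_j(1-\sigma_j)$ has dose $\eta_j$. Each visit to $j$ multiplies the product in (8) by a further factor $1-\theta_j$. The ancestry visits $J$ and has a positive product under $\sigma$ with positive probability, because

$$V[\sigma]=V(\eta)<c^\top r\,\mathbb P(\text{the ancestry visits }J).$$

Thus $V[\sigma']>V(\eta)$. If $\sigma$ is periodic, so is $\sigma'$.

Conversely, let $J=\{j\}$, and let $\sigma$ have dose $\eta$ and benefit above $V(\eta)$. By (8), $V[\theta\sigma]$ is continuous in $\theta$ and vanishes at zero. It equals $V(\eta)$ for some $\theta<1$. By (5), that schedule has mean flux $u^\eta$, so $\eta$ is improvable.

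## B OPTIMALITY OF SUSTAINED SUPPRESSION

### B.1 Constructing an improving schedule

For $\eta\in[0,1)^J$, $\omega\in\mathbb R$ and $\xi\in\mathbb C^J$, define

$$q_j^\eta(\omega,\xi)=\operatorname{Re}\big[\xi_j^*(\widehat W(\omega)\xi)_j\big]+\eta_j\big|(\widehat W(\omega)\xi)_j\big|^2.$$

**Lemma 3.** *One of the following holds.*

*(i) Some nonzero $p\ge0$ has $p^\top q^\eta(\omega,\xi)\ge0$ for all $\omega$ and $\xi$.*

*(ii) Some sum of at most $k$ vectors $q^\eta(\omega_a,\xi_a)$ is negative in every coordinate.*

*If (ii) holds and $\eta\in(0,1)^J$, then $\eta$ is improvable by a periodic schedule whose flux is a constant plus at most $k$ sinusoids.*

*Proof.* Consider the convex cone generated by the vectors $q^\eta(\omega,\xi)$. If it misses the open negative orthant, a separating hyperplane gives (i). Otherwise Carathéodory's theorem for cones gives (ii), with the coefficients absorbed into the $\xi_a$.

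The function $q^\eta$ is continuous, and it is unchanged by negating $\omega$ and conjugating $\xi$. We may thus take the $\omega_a$ to be distinct positive rationals. Set

$$u(t)=u^\eta+\varepsilon\sum_a\operatorname{Re}(\xi_ae^{\mathrm i\omega_at}).$$

For small $\varepsilon$ we have $0<u<r_J-W*u$. Lemma 1 gives a periodic schedule with mean flux $u^\eta$ and with $\sigma=\eta+O(\varepsilon)$ uniformly. By (6) and orthogonality of distinct frequencies,

$$(y_j^\eta)^2(\bar\sigma_j-\eta_j)=\frac{\varepsilon^2}2\sum_aq_j^\eta(\omega_a,\xi_a)+O(\varepsilon^3).$$

For small $\varepsilon>0$ this is negative for every $j$. ∎

### B.2 Proof of Theorem 1

**(a)** Let $P=\operatorname{diag}(p)$ satisfy (7), and let a schedule have mean flux $u^\eta$. Then $\bar y=y^\eta$. The process $\tilde u$ is bounded, measurable and stationary, so it has a positive semidefinite matrix spectral measure $F$. By (6),

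$$\sum_jp_j(y_j^\eta)^2(\bar\sigma_j-\eta_j)\ \ge\ \mathbb E\big[\tilde u^\top P(W*\tilde u)\big]=\frac12\int\operatorname{tr}\big[(P\widehat W+\widehat W^*P)\,dF\big]\ \ge\ 0.$$

So $\bar\sigma_j<\eta_j$ cannot hold for every $j$.

**(b)** At $\eta=0$, alternative (i) of Lemma 3 is condition (7). If it fails, (ii) holds at zero. By continuity, (ii) holds for all small $\eta$, and Lemma 3 applies.

**(c)** Let $\sigma$ improve $\eta$, with flux $u$ and drive $y$. The flux $\theta u$ has drive $(1-\theta)r_J+\theta y$, which strictly exceeds $\theta u$. By Lemma 1 it comes from the schedule

$$\sigma_j'=\sigma_jh_j(y_j),\qquad h_j(v)=\frac{\theta v}{(1-\theta)r_j+\theta v}.$$

The function $h_j$ is concave, and $\bar\sigma_j>0$ because $\bar u_j=u_j^\eta>0$. Jensen's inequality with weight $\sigma_j/\bar\sigma_j$ gives

$$\bar\sigma_j'\le\bar\sigma_jh_j\Big(\frac{u_j^\eta}{\bar\sigma_j}\Big)=\frac{\theta u_j^\eta}{(1-\theta)r_j+\theta u_j^\eta/\bar\sigma_j}<\frac{\theta u_j^\eta}{(1-\theta)r_j+\theta y_j^\eta}.$$

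The last expression is the sustained dose with flux $\theta u^\eta$, and $\sigma'$ has that mean flux. ∎

### B.3 Proof of Theorem 2

The flux $u^\eta=\eta r_j/(1+\eta(d_j-1))$ is strictly increasing in $\eta$. By Theorem 1(c), every positive dose below an improvable dose is improvable. Let $\eta_c$ be the supremum of the improvable doses, or zero if there are none. Appendix A.3 turns this into the statement about $V^\star$; the case $\eta=1$ is immediate. For $k=1$, condition (7) is (2), so parts (a) and (b) of Theorem 1 give the last claim. ∎

### B.4 Proof of Theorem 3

Fix $\eta\in(0,1)^J$. Let $\Lambda=\operatorname{diag}(\eta)$ on $J$, and let $D=\operatorname{diag}(1-\eta_i)$ on all populations. Define

$$W^\eta=\Big(\sum_{n\ge0}(\Phi D)^{*n}*\Phi\Big)_{JJ}.$$

Then $0\le W^\eta\le W$. Since $D$ has positive diagonal, the two kernels have the same nonzero integrated entries.

The resolvent identity gives $\widehat W-\widehat W^\eta=\widehat W^\eta\Lambda\widehat W$, and hence $(I-\Lambda\widehat W^\eta)(I+\Lambda\widehat W)=I$. Under the invertible substitution $\zeta=(I+\Lambda\widehat W)\xi$,

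$$q_j^\eta(\omega,\xi)=\operatorname{Re}\big[\zeta_j^*(\widehat W^\eta\zeta)_j\big].$$

Suppose alternative (i) holds, and put $P=\operatorname{diag}(p)$. Then $G(\omega)=P\widehat W^\eta+(\widehat W^\eta)^*P\succeq0$ for every $\omega$.

Boundedness near zero gives $(\Phi^{*n})_{jj}(t)\le C^nt^{n-1}/(n-1)!$ for small $t$ and some constant $C$. So $W^\eta_{jj}(t)\le\Phi_{jj}(t)+O(t)\to0$. Together with integrability, this implies

$$\int_{\mathbb R}\operatorname{Re}\widehat W^\eta_{jj}(\omega)\,e^{-\varepsilon^2\omega^2/2}\,d\omega=\frac{\sqrt{2\pi}}{\varepsilon}\int_0^\infty W^\eta_{jj}(t)\,e^{-t^2/(2\varepsilon^2)}\,dt\longrightarrow0$$

as $\varepsilon\downarrow0$. Each $G_{jj}$ is continuous and nonnegative, so monotone convergence forces $G_{jj}\equiv0$. A positive semidefinite matrix with zero diagonal vanishes, so $G(0)=0$.

Both summands of $G(0)$ are entrywise nonnegative. Thus $P\widehat W^\eta(0)=0$, and $R_{JJ}-I$ has a zero row, a contradiction. Alternative (ii) holds, and Lemma 3 applies. ∎

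## C SHARP BOUNDS

### C.1 Proof of Theorem 4(a)

The constant schedule gives $V\le V^\star$. The bracket in (8) is at most one and at most $\sum_n\sigma_{X_n}(-T_n)$. Given the ancestry, this sum has mean $S$, by independence and stationarity. Hence $V^\star\le U$.

Take the fully observed network $(\beta,K_{\rm eff})$. Give each edge into $i$ a Gamma delay with mean $1+\eta_i$ and shape $\ell$. With $\Theta$ uniform on $[0,1)$, use

$$\sigma_j(t)=\mathbf 1\{(t+\Theta)\bmod1<\eta_j\}.$$

Step $n$ is suppressed exactly when $\Theta$ lies in the arc $T_n+[0,\eta_{X_n})$ of $\mathbb R/\mathbb Z$.

Condition on the finite sequence $(X_n)$, whose law does not depend on $\ell$. As $\ell\to\infty$, $T_n$ converges in probability to $n+\sum_{a<n}\eta_{X_a}$. The limiting arcs are consecutive, so their union has measure $\min\{1,S\}$. The measure of a finite union of arcs is continuous in their positions. Bounded convergence gives $V[\sigma]\to U(\eta)$. ∎

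### C.2 Proof of Theorem 4(b)

Put $\kappa=1-1/d_j$. Then $\mathbb P(L>n\mid L\ge1)=\kappa^n$, so

$$\mathbb E[\min\{1,\eta L\}\mid L\ge1]=\eta\Big(\sum_{n<M}\kappa^n+f\kappa^M\Big)=\eta d_j\big[1-\kappa^M(1-f/d_j)\big].$$

Multiplying by $r_jb_j/d_j$ gives (9).

For the infimum, take $(\beta,K_{\rm eff})$ again. Give edges into $j$ exponential delays of mean one, and all other edges exponential delays of mean $\delta$. Given $(X_n)$, the gaps between visits to $j$ are independent. Each is a unit exponential plus an independent variable that tends to zero with $\delta$. The joint law of $L$ and the gaps thus converges in total variation to the law with independent unit exponential gaps.

By stationarity, (8) depends on the ancestry only through this joint law, and its integrand lies in $[0,1]$. So $V[\sigma]$ converges, uniformly over schedules, to $r_jb_j/d_j$ times the benefit in the one-population network with unit rate, unit weight and kernel $\kappa e^{-t}$. That network has $\widehat W(\omega)=\kappa/(1-\kappa+\mathrm i\omega)$ and satisfies (2). Theorem 2 gives $V^\star(\eta)\to V(\eta)$.

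Finally, take convex combinations of these kernels with those of Appendix C.1. The summaries stay fixed, and the ancestry law varies continuously in total variation. Hence $V^\star(\eta)$ varies continuously and takes every intermediate value. ∎

### C.3 Proof of Theorem 5

**One target.** If $d_j=1$, then $U=V$. Otherwise put $z=1/(\eta(d_j-1))$. For $0\le a\le1$,

$$\log(1-a/d_j)\ge-\frac{a}{d_j-a}\ge-\frac{a}{d_j-1}.$$

Equations (1) and (9) therefore give

$$\frac UV=(1+1/z)\Big[1-(1-1/d_j)^M(1-f/d_j)\Big]\le(1+1/z)(1-e^{-z})\le C_1.$$

Fix $z$ at the maximizer in (3), approximately $1.793$. Let $d_j\to\infty$ in a one-population network, with $\eta=1/(z(d_j-1))$. Then $U/V\to C_1$. By Theorem 4, both $U$ and $V$ are approached by values of $V^\star$ within the same class.

**Several targets.** By concavity,

$$1-\prod_n(1-\eta_{X_n})\ge1-e^{-S}\ge(1-1/e)\min\{1,S\}.$$

This proves the upper bound.

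For sharpness, take $k$ populations, all of them targets, and $0<\kappa<1$. Set

$$K_{ii}=\kappa,\qquad K_{i,i+1}=1-\kappa\ \ (i<k),\qquad\mu=(1-\kappa)e_k,\qquad c=e_1,\qquad\eta_i=\frac{1-\kappa}k,$$

with the other entries of $K$ zero. Then $r=\mathbf1$. The ancestry visits $1,\dots,k$ in order, with independent geometric visit counts of mean $1/(1-\kappa)$. Hence $\mathbb ES=1$ and $\operatorname{Var}S=\kappa/k$, so $U\ge1-k^{-1/2}$. By Theorem 4(a), some networks in the class have $V^\star$ arbitrarily close to $U$.

Now give every edge a unit exponential delay, and append one more such lag when the ancestry stops. The ancestry occupies population $i$ during a lag interval $I_i$ of mean length $1/(1-\kappa)$. Given these intervals, the self-returns inside them form Poisson processes of rate $\kappa$, by Poisson splitting. For any schedule of dose $\eta$, the expected survival product over self-returns is therefore

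$$\mathbb E\exp\Big(-\kappa\sum_i\int_{I_i}\sigma_i(-t)\,dt\Big)\ge\exp\Big(-\kappa\sum_i\frac{\eta_i}{1-\kappa}\Big)=e^{-\kappa},$$

where the inequality is Jensen's. The first visits to the $k$ populations lower the expected product by at most $\sum_i\eta_i=1-\kappa$. So this network has $V^\star\le1-e^{-\kappa}+1-\kappa$. Letting $k\to\infty$ and $\kappa\to1$ gives the ratio $e/(e-1)$. ∎

### C.4 Proof of Corollary 1

If $j$ maximizes (1), then $V_j^\star\ge V_j\ge V_l\ge V_l^\star/C_1$ for every $l$.

For the lower bound, take $n$ disconnected populations with identical integrated parameters and $c=\mathbf1$. Choose the parameters and dose so that $U/V$ is close to $C_1$. Any rule selects some population with probability at most $1/n$. Give that population the kernel of Appendix C.1, and give all others exponential kernels. The rule's input does not depend on these choices. Its expected regret can be made arbitrarily close to, or larger than, $(1-1/n)(1-1/C_1)$. Let $n\to\infty$. ∎

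## D PROOFS FOR THE EXAMPLES

### D.1 Proof of Proposition 1

Rescale time so that $a=1$. Let $\pi$ be the spectral measure of $K$ at $e_j$, supported in $(-1,1)$. Then $\widehat W(\omega)=\int\lambda(1-\lambda+\mathrm i\omega)^{-1}d\pi(\lambda)$, and

$$\operatorname{Re}\widehat W(\omega)=\int\frac{\lambda(1-\lambda)}{(1-\lambda)^2+\omega^2}\,d\pi(\lambda)\ \ge\ \frac{K_{jj}-(K^2)_{jj}}{1+\omega^2}.$$

The inequality holds because the denominator is below $1+\omega^2$ where the numerator is positive, and above it where the numerator is negative. This proves sufficiency. Necessity follows because $\omega^2\operatorname{Re}\widehat W(\omega)\to K_{jj}-(K^2)_{jj}$ as $\omega\to\infty$. ∎

### D.2 Proof of Proposition 2

**The network.** Let $g$ be the Gamma density of shape 3 and rate 10, and put $\varphi(t)=(1-\delta)e^{-t}+\delta g(t)$. Write $w=1+\mathrm i\omega$. Both $w\hat g$ and $w^2\hat g$ are bounded and vanish at infinity. For small $\delta>0$, $\hat\varphi$ has no zeros, and

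$$\frac1{\hat\varphi}=\frac w{1-\delta}-\frac{\delta w^2\hat g}{(1-\delta)(1-\delta+\delta w\hat g)}.$$

The real part is even in $\omega$, equals one at zero, and tends to $1/(1-\delta)$ at infinity. Uniformly in $\omega$, it equals $1+\delta(1-\operatorname{Re}w^2\hat g)+O(\delta^2)$. At $\omega=10$, $\operatorname{Re}w^2\hat g=119/4$. For small $\delta$, the real part therefore has a minimum $a\in(0,1)$ and a largest minimizer $\omega_0>0$.

Choose $\kappa\in(a,1)$, and set $\Phi=\kappa\varphi$ and $\eta_0=1-a/\kappa$. Since $1/\widehat W=1/(\kappa\hat\varphi)-1$,

$$\operatorname{Re}\big(1/\widehat W(\omega)\big)\ge-\eta_0,\qquad\text{with equality at }\omega_0\text{ but not at }2\omega_0.\tag{10}$$

**Schedules that stay above $\eta_0$.** If $\sigma\ge\eta_0$, the right side of (6) is at least $\int(\operatorname{Re}\widehat W+\eta_0|\widehat W|^2)\,dF$, which is nonnegative by (10). Also $\bar y\ge\mu>0$. At dose $\eta$ this gives $\bar u\le\eta\bar y=\eta(r-(d-1)\bar u)$, where $d=R_{11}$. Thus $\bar u\le u^\eta$, and the schedule does not beat sustained suppression.

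**An improving schedule.** Let $\langle\cdot\rangle$ denote the period average. Take $u=u^{\eta_0}+\varepsilon\cos\omega_0t$, with $\varepsilon>0$ small enough that $0<u<y$. By (10), $1/\widehat W(\omega_0)+\eta_0$ is purely imaginary. Hence $u=\eta_0y+\gamma y'$ for a real constant $\gamma$, and the dose is

$$\langle u/y\rangle=\eta_0+\gamma\langle(\log y)'\rangle=\eta_0.$$

Perturb $u$ in the direction $v=\operatorname{Re}(\xi e^{2\mathrm i\omega_0t})$. Integrating by parts, the derivative of the dose is

$$\Big\langle\frac vy+\frac{u\,(W*v)}{y^2}\Big\rangle=\Big\langle\frac{v+\eta_0W*v+\gamma(W*v)'}{y}\Big\rangle.$$

The last numerator is the sinusoid with complex amplitude $\xi\,[1+(\eta_0+2\mathrm i\gamma\omega_0)\widehat W(2\omega_0)]$. The bracket is nonzero by (10). The function $1/y$ has the form $1/(A-B\cos(\omega_0t+\psi))$ with $0<B<A$, so its second Fourier coefficient is nonzero. Some $\xi$ therefore makes the derivative negative.

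We obtain a mean-zero trigonometric polynomial $v_0$ such that the flux $u^{\eta_0}+v_0$ lies strictly between zero and its drive, and has dose below $\eta_0$. By continuity, $u^\eta+v_0$ has the same property with dose below $\eta$, for all $\eta$ slightly above $\eta_0$. These doses are improvable by a periodic schedule, and Appendix A.3 completes the proof. ∎
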